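# Sharp adaptive bandwidth choice with flat-top pilots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider plug-in estimation of the locally optimal bandwidth of a second-order kernel, for spectral and probability densities. Politis (2003) proposed a flat-top pilot whose bandwidth is read off the correlogram. We give a new rule that passes an estimate through a sequence of flat-top confidence intervals. The data may be a nonlinear stationary series with more than four moments, subject to a weak dependence condition, and the spectral density and its second derivative must be nonzero at the frequency of interest. If the autocovariances are $O(k^{-d})$ for an unknown $d>3$, then with probability tending to one the relative error of the bandwidth is at most an explicit constant times $(\log\log N/N)^{(d-3)/(2d-1)}$. The bound holds uniformly over a class defined by a mean-square version of this decay. On that class no selector has a smaller constant, except for a Lebesgue-null set of values of $d$. The same selector is $\sqrt N$-consistent for ARMA series of unknown order. The sharp bound and its converse also hold for the probability density of i.i.d. data.

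**Key words:** Adaptive Estimation, Bandwidth Choice, Density Estimation, Flat-top Kernels, Minimax Constant, Spectral Estimation.

# 1 Introduction

Let $f$ be a spectral density or a probability density, to be estimated at a given point from data $X_1,\ldots,X_N$. A second-order kernel estimator with bandwidth $h$ has variance of order $1/(Nh)$ and bias of order $h^2$, with constants determined by $f$ and $f''$ at that point. The bandwidth $h_{opt}$ that minimizes the large-sample Mean Squared Error (MSE) therefore depends on two unknowns. The plug-in method, which goes back to Woodroofe (1970), replaces them by pilot estimates. Its accuracy is that of the pilot for $f''$, and this pilot needs a bandwidth of its own.

Politis (2003) took as pilot a flat-top kernel of Politis and Romano (1995), and cut it off where the correlogram first stays below a threshold. Let $R$ denote the autocovariance or the characteristic function. If $R(k)=Ck^{-d}\cos(ak+\theta)$ at large lags, with $d>6$, his Theorem 2.6 gives

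$$\hat h_{opt}/h_{opt}-1=O_P\big((\log N/N)^{\lceil d-5\rceil/(2d)}\big). \tag{1}$$

(We follow the numbering of the March 2002 version.) The same theorem states the rate $\sqrt{\log N/N}$ under exponential decay, and $1/\sqrt N$ for moving averages. For densities with censored data, Berg et al. (2020) state the exponent $\lceil d-4\rceil/(2d)$ when $|R(s)|\sim As^{-d}$ and $d>3$. These are the best rates we know for this family of rules. Three problems remain:

(a) The decay of $R$ must have a prescribed form. An upper bound on $|R|$ is not enough.

(b) The polynomial rates come without lower bounds, and they turn out not to be optimal.

(c) The rate under exponential decay rests on a variance formula that fails for derivatives; see Remark 2.1.

We address these problems with a new rule. Under the weak dependence condition (A) of Section 2, and when $f$ and $f''$ are nonzero at the point, it satisfies

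$$|\hat h_{opt}/h_{opt}-1|\le (\text{explicit constant}+o_P(1))\,(\log\log N/N)^{(d-3)/(2d-1)} \tag{2}$$

whenever $R(k)=O(k^{-d})$ with $d>3$. For $d=7$, the exponents $1/7$ and $3/14$ above become $4/13$. Over the class (9) below, the exponent, the iterated logarithm and the constant in (2) are all best possible for almost every $d$. The window that attains the constant is $\min\{1,|x|^{-(d+2)}\}$, so a flat top is exactly optimal in this problem. For ARMA series the same rule has error $O_P(1/\sqrt N)$. All results are asymptotic, and they measure error in probability, as (1) does.

Several ideas are borrowed. Comparing estimators across bandwidths is due to Lepski (1990), and our recursion is a relative of the intersection of confidence intervals of Goldenshluger and Nemirovski (1997) and of the stagewise aggregation of Belomestny and Spokoiny (2007). Under moment losses, pointwise adaptation costs a factor $\log N$. Exact constants for those losses were found by Lepski and Spokoiny (1997), Tsybakov (1998) and Butucea (2001); as in the last two papers, we let the kernel change with the bandwidth. The shape of the window comes from the optimal recovery calculation of Donoho (1994).

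Cai and Low (2006) showed that adaptation is cheaper when error is measured in probability. A price of $\log\log N$ is known in adaptive testing; see Spokoiny (1996) and Armstrong (2015), who conjectured a sharp constant for his pointwise testing problem. We know of no earlier determination of the exact constant for bandwidth choice, or for the underlying estimation problem under our criterion.

Section 2 treats the spectral density, first the flat-top estimators and then their use as pilots. Section 3 treats the probability density of i.i.d. data. The proofs are in the appendix.

# 2 Spectral density function

Suppose that

$$X_t=\mu+G(e_{t-j},\,j\in\mathbf Z),\qquad EX_t=\mu, \tag{3}$$

where the $e_t$ are i.i.d. For a function $Y$ of the $e$'s, let $Y^{(j)}$ be obtained by replacing $e_j$ with an independent copy. Following Wu (2005), put $\delta_j=\|X_j-X_j^{(0)}\|_q$, where $\|\cdot\|_q$ is the $L^q$ norm. Let $R$ be the autocovariance and $f$ the spectral density.

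Fix a frequency $w\in[0,\pi]$, constants $q\in(4,6]$, $\gamma\in(0,1/2]$ and $D>0$, and an integer $k_0\ge2$. We assume throughout this section that $\|X_0\|_q<\infty$ and

$$\sum_{j\in\mathbf Z}(1+|j|)^\gamma\delta_j\le D,\qquad f(w)\ge 1/D. \tag{A}$$

This condition takes the place of the high-level assumptions on sample autocorrelations in Politis (2003). The first inequality holds for some $D$ if $X_t=\mu+\sum a_je_{t-j}$ with $\sum(1+|j|)^\gamma|a_j|<\infty$ and $E|e_0|^q<\infty$. It also covers many nonlinear models; see Wu (2005). Our procedures use none of $q,\gamma,D,k_0$.

Write $\ell=\log\log N$, with natural logarithms. Let $\eta=2$ if $w\in\{0,\pi\}$ and $\eta=1$ otherwise. For $|k|<N$ put $\hat R(k)=N^{-1}\sum_{t=1}^{N-|k|}(X_t-\bar X)(X_{t+|k|}-\bar X)$, and put $\hat R(k)=0$ for other $k$.

## 2.1 Bandwidth selection for flat-top kernels

For a fixed integer $p\ge0$, we wish to estimate

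$$f_p(w)=(2\pi)^{-1}\sum_k|k|^p\cos(kw)R(k).$$

Thus $f_0=f$ and $f_2=-f''$. For $2\le M\le N$ define the flat-top window

$$\lambda_M(s)=\min\{1,(M/|s|)^{p+d_M}\},\qquad d_M=\frac12\Big(1+\frac{\log N}{\log M}\Big), \tag{4}$$

and the estimator

$$\tilde f_p(w;M)=(2\pi)^{-1}\sum_k\lambda_M(k)|k|^p\cos(kw)\hat R(k).$$

Its smoothing bias and large-sample variance are

$$b_M=(2\pi)^{-1}\sum_k(\lambda_M(k)-1)|k|^p\cos(kw)R(k),\qquad \sigma_M^2=\eta f^2(w)V(d_M)\frac{M^{2p+1}}{N}, \tag{5}$$

where

$$V(d)=\frac2{2p+1}+\frac2{2d-1}.$$

Let $\hat\sigma_M$ be $\sigma_M$ with $f(w)$ replaced by $|\tilde f_0(w;\sqrt N)|$.

**EMPIRICAL RULE:** *Let $M_j=\ell\,(\log N)(1+1/\ell)^{j-1}$ for $j=1,\ldots,J$, where $J$ is the last index with $M_J\le N/\log N$. Let $z=1+\sqrt{2\log J}$. Take a starting value $T_0$. For $j=1,\ldots,J$, let $T_j$ be the point nearest to $T_{j-1}$ in the interval*

$$I_j=\big[\tilde f_p(w;M_j)-z\hat\sigma_{M_j},\ \tilde f_p(w;M_j)+z\hat\sigma_{M_j}\big].$$

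*The estimator is $\check f_p(w)=T_J$.*

Thus the estimate moves only when a longer window contradicts it, and then as little as possible.

Any statistic may serve as $T_0$. Our *default start* is the following version of Prony's method. Form the $n\times n$ matrices $\hat H_n=(\hat R(i+j-1))$ and $\hat H_n^+=(\hat R(i+j))$. Let $\hat r$ be the largest $n\le\log N$ for which the least singular value of $\hat H_n$ exceeds $N^{-1/4}$, and put $\hat A=\hat H_{\hat r}^+\hat H_{\hat r}^{-1}$. Set $\check R(0)=\hat R(0)$ and

$$\check R(\pm k)=\text{first coordinate of }\hat A^{k-1}(\hat R(1),\ldots,\hat R(\hat r))',\qquad k\ge1. \tag{6}$$

If there is no such $n$, or if $\hat A$ has spectral radius at least one, take $\hat r=0$ and $\check R(k)=0$ for $k\neq0$. Then $T_0$ is $f_p(w)$ computed from $\check R$.

The first theorem assumes nothing about the form of $R$.

**Theorem 2.1** *Assume (A) and $\sum|k|^p|R(k)|<\infty$, and let $\epsilon>0$. With probability tending to one, uniformly over such series and over starting values,*

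$$|\check f_p(w)-f_p(w)|\le\min_{1\le j\le J}\Big\{\max_{i\ge j}|b_{M_i}|+(1+\epsilon)\sqrt{2\ell}\,\sigma_{M_j}\Big\} \tag{7}$$

*and*

$$|\check f_p(w)-f_p(w)|\le\max\Big\{|T_0-f_p(w)|,\ \max_i|b_{M_i}|\Big\}. \tag{8}$$

For $d>p+1$ and $C>0$, let $\mathcal F(d,C)$ be the class of series satisfying (A) and

$$\sum_{k>n}R(k)^2\le \frac{C^2n^{1-2d}}{2d-1}\qquad\text{for all integers }n\ge k_0. \tag{9}$$

Inequality (9) holds whenever $|R(k)|\le Ck^{-d}$ for $k>k_0$. For $0<\xi<1$, let $\mathcal E(\xi,C)$ be the class satisfying (A) and $|R(k)|\le C\xi^k$ for $k>k_0$. Define

$$M_*=\Big(\frac{C^2V(d)N}{16\pi^2f^2(w)\,\ell}\Big)^{\frac1{2d-1}},\qquad \psi_N=\frac C\pi\sqrt{\frac\eta2}\;S(d)\,M_*^{p+1-d}, \tag{10}$$

where

$$S(d)=\frac1{2p+1}+\frac1{d-p-1}.$$

Note that $\psi_N$ has order $(\ell/N)^{(d-p-1)/(2d-1)}$, and depends on the series only through $f(w)$.

**Theorem 2.2** *(i) For every $d>p+1$, $C>0$ and $\epsilon>0$,*

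$$\sup_{\mathcal F(d,C)}P\big(|\check f_p(w)-f_p(w)|>(1+\epsilon)\psi_N\big)\to0.$$

*(ii) Uniformly over $\mathcal E(\xi,C)$,*

$$\check f_p(w)-f_p(w)=O_P\big(\ell^{p+1}(\log N)^{p+1/2}/\sqrt N\big).$$

*(iii) Suppose that (A) holds and that $R(k)$ satisfies a linear recurrence with constant coefficients for large $k$, as it does for every ARMA series. With the default start,*

$$\check f_p(w)-f_p(w)=O_P(1/\sqrt N).$$

For the converse, call a moving average of order at most $k_0$ with standard normal innovations a *base* if its spectral density is everywhere positive and it satisfies (A) with strict inequalities. Bases exist when $D$ is large enough.

**Theorem 2.3** *Suppose that a base exists, and fix $C>0$. Let $U_N$ be any sequence of estimators.*

*(i) Let $0<\epsilon<1$. For Lebesgue-almost every $d>1+\max(p,\gamma)$,*

$$\limsup_{N\to\infty}\ \sup_{\mathcal F(d,C)}P\big(|U_N-f_p(w)|>(1-\epsilon)\psi_N\big)=1.$$

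*(ii) For each $\xi\in(0,1)$ there is $c>0$, not depending on $U_N$, such that*

$$\liminf_{N\to\infty}\ \sup_{\mathcal E(\xi,C)}P\big(|U_N-f_p(w)|>c(\log N)^{p+1/2}/\sqrt N\big)\ge1/4.$$

**Remark 2.1** Equation (8) of Politis (2003) takes the variance of a flat-top estimator of $f_p$ to be $O(M/N)$ for every $p$. The order is in fact $M^{2p+1}/N$. This is already so for Gaussian white noise with known mean, where the sample autocovariances are uncorrelated and have variances of order $1/N$. With this correction, the argument for his Theorem 2.6 (ii) gives $(\log N)^{5/2}/\sqrt N$. Theorem 2.3 (ii) shows that no estimator of $f''(w)$ has a better rate uniformly under exponential decay.

**Remark 2.2** An exceptional set of $d$ cannot be avoided in Theorem 2.3 (i). If $d$ is known, the fixed choice $M=N^{1/(2d-1)}$ has error $O_P(N^{-(d-p-1)/(2d-1)})$, by Lemma 4.2 and (15) below. The iterated logarithm is the price of not knowing $d$.

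**Remark 2.3** The series used to prove Theorem 2.3 (i) satisfy $|R(k)|\le\sqrt{2/\eta}\,Ck^{-d}$ for $k>k_0$. So the rate is also optimal under the simple bound $|R(k)|\le Ck^{-d}$. At $w=0$ and $w=\pi$, the constant is optimal under that bound as well.

## 2.2 Bandwidth selection for second order kernels using flat-top pilots

Let $\Lambda$ be a nonnegative second-order kernel with Fourier transform $\lambda$. Its asymptotically MSE-optimal bandwidth at $w$ is

$$h_{opt}=\left(\frac{\eta f^2(w)\int\lambda^2}{f''(w)^2\,(\int x^2\Lambda(x)dx)^2\,N}\right)^{1/5}; \tag{11}$$

see Politis (2003). Define $\hat h_{opt}$ by substituting $\check f_0(w)$ for $f(w)$ and $-\check f_2(w)$ for $f''(w)$. Put $\hat h_{opt}=1$ if either estimate is zero.

A star on a class will mean that we also require $|f''(w)|\ge1/D$. Taking $p=2$ in (10), put

$$\varphi_N=\frac{2\psi_N}{5|f''(w)|}=\frac{\sqrt{2\eta}\,(d+2)\,C}{25\pi(d-3)|f''(w)|}\left(\frac{20\pi^2(2d-1)f^2(w)\log\log N}{(d+2)\,C^2N}\right)^{\frac{d-3}{2d-1}}.$$

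The next two theorems are our main result.

**Theorem 2.4** *(i) For every $d>3$, $C>0$ and $\epsilon>0$,*

$$\sup_{\mathcal F^*(d,C)}P\big(|\hat h_{opt}/h_{opt}-1|>(1+\epsilon)\varphi_N\big)\to0.$$

*(ii) Uniformly over $\mathcal E^*(\xi,C)$,*

$$\hat h_{opt}/h_{opt}-1=O_P\big(\ell^3(\log N)^{5/2}/\sqrt N\big).$$

*(iii) Under the conditions of Theorem 2.2 (iii), and if $f''(w)\ne0$,*

$$\hat h_{opt}/h_{opt}-1=O_P(1/\sqrt N).$$

**Theorem 2.5** *Suppose that there is a base with $|f''(w)|>1/D$, as is the case for large $D$. Fix $C>0$, and let $H_N$ be any sequence of bandwidth selectors.*

*(i) Let $0<\epsilon<1$. For Lebesgue-almost every $d>3$,*

$$\limsup_{N\to\infty}\ \sup_{\mathcal F^*(d,C)}P\big(|H_N/h_{opt}-1|>(1-\epsilon)\varphi_N\big)=1.$$

*(ii) For each $\xi\in(0,1)$ there is $c>0$, not depending on $H_N$, such that*

$$\liminf_{N\to\infty}\ \sup_{\mathcal E^*(\xi,C)}P\big(|H_N/h_{opt}-1|>c(\log N)^{5/2}/\sqrt N\big)\ge1/4.$$

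Part (iii) of Theorem 2.4 covers the autocovariances in parts (ii) and (iii) of Theorems 2.2 and 2.3 of Politis (2003). It also covers the ARMA series that motivate his Theorem 2.4. For general exponential decay, our upper and lower bounds differ by a factor $(\log\log N)^3$, and we do not close this gap.

**Remark 2.4** The gain over (1) needs a new rule and not only a new analysis. If $R(k)=Ck^{-d}$, the correlogram rule gives $M$ of order $(N/\log N)^{1/(2d)}$. The bias of the pilot for $f''(0)$ then has order $(\log N/N)^{(d-3)/(2d)}$, which is polynomially larger than $\varphi_N$.

Without a regular form of $R$ the loss can be much greater. That rule stops at the first run of $K_N=o(\log N)$ sample autocorrelations below $c\sqrt{\log N/N}$. Consider a series satisfying (A) with $R(k)=k^{-d}$ at powers of two and $R(k)=0$ at other positive lags. By Lemma 4.1 and Chebyshev's inequality, the rule stops by lag $2K_N$ with probability tending to one. The pilot then ignores all lags beyond $4K_N$, which leaves a bias of order at least $(\log N)^{2-d}$.

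# 3 Probability density function

We now take $X_1,\ldots,X_N$ to be i.i.d. with density $f$; unlike Politis (2003), we do not treat dependent data here. Put $R(s)=Ee^{-isX_1}$ and $\hat R(s)=N^{-1}\sum_te^{-isX_t}$. Fix a point $x$, and replace (A) by

$$\int(1+|s|)^\gamma|R(s)|\,ds\le D,\qquad f(x)\ge1/D. \tag{A$'$}$$

## 3.1 Bandwidth selection for flat-top kernels

With the window (4) and $2\le M<N$, we estimate

$$f_p(x)=\frac1{2\pi}\int|s|^pe^{isx}R(s)\,ds\quad\text{by}\quad\tilde f_p(x;M)=\frac1{2\pi}\int\lambda_M(s)|s|^pe^{isx}\hat R(s)\,ds.$$

Let $b_M$ be the bias of this estimator. Define $\sigma_M$, $M_*$ and $\psi_N$ by (5) and (10), with $\eta=2$ and with $f^2(w)$ replaced by $f(x)/(4\pi)$. The empirical rule is unchanged, with $f(x)$ estimated by $|\tilde f_0(x;\sqrt N)|$ and with any starting value.

The class $\mathcal F(d,C)$ is now defined by (A$'$) and

$$\int_u^\infty|R(s)|^2ds\le \frac{C^2u^{1-2d}}{2d-1}\qquad\text{for }u\ge k_0.$$

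The class $\mathcal E(\xi,C)$ is defined by (A$'$) and $|R(s)|\le C\xi^s$ for $s>k_0$.

A *base* is a density that satisfies (A$'$) strictly, has $R(s)=0$ for $|s|>k_0$, and is bounded below by a positive multiple of $1/(1+y^2)$. For large $D$, an example is the average of two translates of $(1-\cos y)/(\pi y^2)$ at distance $\pi$ from each other. A further translation makes $f''(x)\neq0$.

**Theorem 3.1** *With these definitions, and with $\int|s|^p|R(s)|ds<\infty$ as the summability condition, Theorem 2.1, Theorem 2.2 (i)–(ii) and Theorem 2.3 hold for $f_p(x)$.*

If $R$ has bounded support, then $b_{M_i}=0$ for all $i$ once $N$ is large. By (8), the rule then retains whatever rate its starting value has.

## 3.2 Bandwidth selection for second order kernels using flat-top pilots

In this setting

$$h_{opt}=\left(\frac{f(x)\int\Lambda^2}{f''(x)^2\,(\int y^2\Lambda(y)dy)^2\,N}\right)^{1/5}.$$

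Define $\hat h_{opt}$ by substituting $|\check f_0(x)|$ and $-\check f_2(x)$. Put $\varphi_N=2\psi_N/(5|f''(x)|)$, with $p=2$.

**Theorem 3.2** *With these definitions, and with $f''(x)$ in place of $f''(w)$, Theorem 2.4 (i)–(ii) and Theorem 2.5 hold for the probability density.*

# 4 Appendix: Technical proofs

The letter $c$ denotes positive constants that do not depend on $N$, on $M$, or on the member of the class under consideration. We write $|a|_2$ for the Euclidean norm of a sequence. In the time series case we may take $\mu=0$.

Let $u$ be integrable with total variation $v$. Then $|\sum_ku(k/M)-M\int u|\le v$. Summation by parts also gives

$$\Big|\sum_ku(k/M)\cos(k\omega+\phi)\Big|\le \frac{v}{|\sin(\omega/2)|}. \tag{12}$$

Hence, uniformly over integers $l$,

$$\sum_ku(k/M)\cos(kw)\cos((k+l)w)=\frac\eta2\cos(lw)\,M\int u+O(v). \tag{13}$$

The first lemma, and the $m$-dependent approximation in the second, follow the method of Liu and Wu (2010).

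**Lemma 4.1** *Let $U_t$ and $W_t$ be centered series of the form (3), driven by the same $e_t$. Suppose that $\Delta_U=\sum\delta_j^U$ and $\Delta_W=\sum\delta_j^W$ are finite. Then:*

*(a) $|EU_0W_k|\le\sum_j\delta^U_{-j}\delta^W_{k-j}$, so that $\sum_k|EU_0W_k|\le\Delta_U\Delta_W$.*

*(b) $\|\sum_ta_tU_t\|_q\le c\Delta_U|a|_2$.*

*(c) If $Q=\sum_{s,t}a_{t-s}U_sW_t$, where $s$ and $t$ each range over at most $n$ integers, then $\|Q-EQ\|_{q/2}\le c\Delta_U\Delta_W\sqrt n\,|a|_2$.*

PROOF. For a function $Y$ of the $e$'s, the variables $E(Y-Y^{(j)}\mid e_i,\,i\le j)$, $j\in\mathbf Z$, are martingale differences with sum $Y-EY$. Their orthogonality gives (a). For $r\ge2$, the inequalities of Burkholder and Minkowski give

$$\|Y-EY\|_r^2\le c\sum_j\|Y-Y^{(j)}\|_r^2.$$

Part (b) follows by Young's convolution inequality. For (c), write

$$Q-Q^{(j)}=\sum_s(U_s-U_s^{(j)})\sum_ta_{t-s}W_t+\sum_t(W_t-W_t^{(j)})\sum_sa_{t-s}U_s^{(j)}.$$

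By Hölder's inequality and (b), its $L^{q/2}$ norm is at most $c|a|_2(\Delta_W\sum_s\delta^U_{s-j}+\Delta_U\sum_t\delta^W_{t-j})$. Finally, $\sum_j(\sum_s\delta^U_{s-j})^2\le n\Delta_U^2$, and likewise for $W$. □

In particular, (A) implies $\sum(1+|k|)^\gamma|R(k)|\le D^2$. Put

$$\zeta_M=\tilde f_p(w;M)-(2\pi)^{-1}\sum_k\lambda_M(k)|k|^p\cos(kw)R(k).$$

**Lemma 4.2** *Under (A) there is $\kappa>0$ such that, for $2\le M\le N$,*

$$\sup_y|P(\zeta_M\le y\sigma_M)-\Phi(y)|\le c\{M^{-\kappa}+(M/N)^\kappa\}.$$

PROOF. We may assume that $1/M$ and $M/N$ are small. Let $\beta(x)=\min(|x|^p,|x|^{-d_M})$ and $a_k=\beta(k/M)\cos(kw)$. Since $d_M\ge1$, we have $\beta(x)\le\min(1,1/|x|)$ and $|a|_2^2\le cM$. The total variation of $\beta$ is at most 4, and $\int\beta^2=V(d_M)$. Now

$$\frac{\zeta_M}{\sigma_M}=\frac1v\Big\{\sum_{s,t=1}^Na_{t-s}(X_s-\bar X)(X_t-\bar X)-N\sum_ka_kR(k)\Big\},$$

where $v^2=4\pi^2\eta f^2(w)V(d_M)NM$ is of exact order $NM$. Call a term *negligible* if its $L^1$ norm is at most $cv\{M^{-\kappa}+(M/N)^\kappa\}$ for some $\kappa>0$. By Markov's inequality, negligible terms can be discarded at the cost of reducing $\kappa$.

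*Step 1: centering.* Let $Q=\sum_{s,t=1}^Na_{t-s}X_sX_t$ and $A_t=\sum_{s=1}^Na_{t-s}$, so that $|A_t|\le cM\log(eN/M)$. The mean correction is $-2\bar X\sum A_tX_t+\bar X^2\sum A_t$. By Lemma 4.1 (b), its $L^1$ norm is at most $cM\log(eN/M)$. Also

$$\Big|EQ-N\sum a_kR(k)\Big|\le\sum|ka_kR(k)|\le cM.$$

Both terms are negligible, so it suffices to treat $Q-EQ$.

*Step 2: truncation.* Put $K=\lceil\sqrt{MN}\rceil$ and $m=\lceil M^{1/4}\rceil$. Let $a_k'=a_k1\{|k|\le K\}$ and $Y_t=E(X_t\mid e_i,\,|i-t|\le m)$. Jensen's inequality gives $\delta_j^Y\le\delta_j$. Adding the remaining $e_i$ to the conditioning one at a time gives

$$\|X_0-Y_0\|_q\le\sum_{|j|>m}\delta_j\le Dm^{-\gamma}.$$

Thus $\delta_j^{X-Y}\le2\min(\delta_j,Dm^{-\gamma})$. Splitting the sum at $|j|=m^{\gamma/2}$ shows that $\Delta_{X-Y}\le cm^{-\gamma^2/2}$. Moreover $|a-a'|_2^2\le cM^2/K$.

Let $Q'=\sum_{s,t=1}^Na'_{t-s}Y_sY_t$. By Lemma 4.1 (c), the difference $(Q-EQ)-(Q'-EQ')$ is negligible. By Lemma 4.1 (a), the spectral density of $Y$ satisfies $|f_Y(w)-f(w)|\le cm^{-\gamma^2/2}$.

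*Step 3: variance.* The series $Y$ is $2m$-dependent. Its fourth cumulants are bounded, and vanish unless all four indices lie within $6m$ of each other. Therefore

$$Var(Q')=2\sum_{|h|,|h'|\le2m}R_Y(h)R_Y(h')\sum_kn_{k,h,h'}\,a'_ka'_{k+h'-h}+O(Nm^3).$$

Here $n_{k,h,h'}$ counts the $s$ for which $s$, $s+k$, $s+h$ and $s+k+h'$ all lie in $[1,N]$. It differs from $N$ by at most $K+4m$ when $|k|\le K$. Since $\sum|R_Y(h)|\le c$, replacing it by $N$ costs $O(KM)$.

For $|l|\le4m$, the bounded variation of $\beta$ and (13) give

$$\sum_ka'_ka'_{k+l}=\frac\eta2\cos(lw)\,MV(d_M)+O(m+M^2/K).$$

Also $\sum_{h,h'}R_Y(h)R_Y(h')\cos((h'-h)w)=4\pi^2f_Y^2(w)$. Hence

$$Var(Q')/v^2=1+O\big(m^{-\gamma^2/2}+m^3/M+K/N+M/K\big).$$

*Step 4: normal approximation.* Divide the range of $t$ into consecutive blocks of length $B=2(K+m)$, the last possibly shorter. Let $Z_i$ be the part of $Q'-EQ'$ with $t$ in the $i$th block. The $Z_i$ are 1-dependent. With $r=q/2\in(2,3]$, Lemma 4.1 (c) gives $\|Z_i\|_r\le c\sqrt{BM}$.

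Theorem 2.6 of Chen and Shao (2004) states that a sum of centered 1-dependent variables with total variance one is within $75\cdot11^{r-1}\sum E|Z_i|^r$ of the standard normal law in Kolmogorov distance. After standardization, this bound is at most $c(B/N)^{r/2-1}$. Since $B/N\le c\sqrt{M/N}$, the lemma follows. □

PROOF OF THEOREM 2.1 We have $J\sim\ell\log N$, so $z\sim\sqrt{2\ell}$. Lemma 4.2 with $p=0$, and the bound $\sum|k|^\gamma|R(k)|\le D^2$, give

$$\tilde f_0(w;\sqrt N)-f(w)=O_P(N^{-\gamma/2})$$

uniformly. Hence, with probability tending to one, $|\hat\sigma_M/\sigma_M-1|\le1/z$ for all $M$. Applying Lemma 4.2 again and summing two geometric series,

$$\sum_{j=1}^JP\big(|\zeta_{M_j}|>(z-1)\sigma_{M_j}\big)\le2J\{1-\Phi(\sqrt{2\log J})\}+c\ell(\log N)^{-\kappa}\to0.$$

So, with probability tending to one, $f_p(w)+b_{M_j}\in I_j$ for every $j$.

On this event, $T_j$ lies between $T_{j-1}$ and $f_p(w)+b_{M_j}$. Therefore

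$$|T_j-f_p(w)|\le\max\{|T_{j-1}-f_p(w)|,\ |b_{M_j}|\}. \tag{14}$$

Iterating from $j=1$ gives (8).

Now let $j$ be the nonrandom index that attains the minimum in (7). Since $T_j\in I_j$,

$$|T_j-f_p(w)|\le|b_{M_j}|+|\zeta_{M_j}|+z\hat\sigma_{M_j}.$$

At this single index, Lemma 4.2 gives $\zeta_{M_j}=O_P(\sigma_{M_j})$ uniformly. The last two terms are thus at most $(1+\epsilon)\sqrt{2\ell}\,\sigma_{M_j}$ with probability tending to one. Iterating (14) from $j+1$ gives (7). □

PROOF OF THEOREM 2.2 (i) Choose $j$ with $M_j\le M_*<M_{j+1}$, and write $M=M_j$. Uniformly over the class, $M\sim M_*$ and $d_M\to d$.

Put $u_k=(1-\lambda_M(k))k^{p+d}$ for $k\ge0$. This sequence is nondecreasing and vanishes for $k\le M$. By (4), $\lambda_{M_i}(k)$ is nondecreasing in $i$. So the Cauchy–Schwarz inequality gives

$$\max_{i\ge j}|b_{M_i}|\le\frac1\pi\Big(\sum_{k>M} u_kk^{-2d}\cos^2(kw)\Big)^{1/2}\Big(\sum_{k>M} u_kR(k)^2\Big)^{1/2}.$$

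By (9),

$$\sum_k u_kR(k)^2=\sum_n(u_{n+1}-u_n)\sum_{k>n}R(k)^2\le C^2\sum_{k>M}u_k\int_{k-1}^kx^{-2d}dx\sim C^2\sum_{k>M} u_kk^{-2d}.$$

For $k>M$ we have $u_kk^{-2d}=M^{p-d}u(k/M)$, where $u(x)=(1-x^{-p-d_M})x^{p-d}1\{x>1\}$. This function has total variation at most 2, and

$$\int u\to\frac1{d-p-1}-\frac1{2d-1}=S(d)-\frac{V(d)}2.$$

Using (13), we conclude that

$$\max_{i\ge j}|b_{M_i}|\le(1+o(1))\frac C\pi\sqrt{\frac\eta2}\Big(S(d)-\frac{V(d)}2\Big)M^{p+1-d}. \tag{15}$$

On the other hand, the definition of $M_*$ gives

$$\sqrt{2\ell}\,\sigma_M\sim\frac C\pi\sqrt{\frac\eta2}\;\frac{V(d)}2\,M_*^{p+1-d}.$$

The sum of the two bounds is $(1+o(1))\psi_N$, and (7) applies.

(ii) Since $M_1/\log N\to\infty$,

$$\max_i|b_{M_i}|\le C\sum_{k>M_1}k^p\xi^k=o(1/N).$$

Take $j=1$ in (7).

(iii) The infinite Hankel matrix $(R(i+j-1))_{i,j\ge1}$ has finite rank, say $r$. We use Kronecker's theorem (Gantmacher, 1959, Chapter XV, §10). It states that the leading $r\times r$ block $H_r$ is nonsingular, and that $R(k+r)$ is a fixed linear combination of $R(k),\ldots,R(k+r-1)$ for all $k\ge1$.

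Suppose $r\ge1$. The vectors $v_k=(R(k),\ldots,R(k+r-1))'$ then satisfy $v_{k+1}=Av_k$, where $A=H_r^+H_r^{-1}$ and $H_r^+=(R(i+j))_{i,j\le r}$. The vectors $v_1,\ldots,v_r$ form a basis and $v_k\to0$, so $A$ has spectral radius less than one. Thus $R$ decays exponentially, and $\max_i|b_{M_i}|=o(1/N)$. The latter is trivial if $r=0$.

Lemma 4.1 gives $E|\hat R(k)-R(k)|\le c/\sqrt N$ for $0\le k\le2\log N$. In operator norm, therefore,

$$\max_{n\le\log N}\|\hat H_n-H_n\|\le\sum_{1\le k\le2\log N}|\hat R(k)-R(k)|=O_P(\log N/\sqrt N).$$

Since $H_n$ is singular for $n>r$, and $\hat A$ is consistent for $A$ at order $r$, we get $P(\hat r=r)\to1$. On that event, (6) makes $T_0$ a function of $\hat R(0),\ldots,\hat R(2r)$. This function is smooth near the true autocovariances, and equals $f_p(w)$ at them. Hence $T_0-f_p(w)=O_P(1/\sqrt N)$, and (8) completes the proof. □

For the lower bounds, fix a base with spectral density $f^0$. Let $\Theta\ge0$ be a smooth function, not identically zero, supported in $[1/L,L]$ for some $L>1$. For $\tau>0$ put

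$$\theta_k=\tau\,\Theta(|k|/M)\cos(kw),\qquad g(\omega)=(2\pi)^{-1}\sum_k\theta_ke^{ik\omega}.$$

**Lemma 4.3** *Suppose that $M\to\infty$, $M/N\to0$ and $\tau M^{1+\gamma}\to0$. Then:*

*(a) For large $N$, $f=f^0+g$ is the spectral density of a Gaussian series satisfying (A).*

*(b) For each integer $r\ge0$, $f_r(w)-f_r^0(w)\sim\frac\eta{2\pi}\tau M^{r+1}\int x^r\Theta(x)dx$.*

*(c) There are laws $P$ and $P^0$ on some $\mathbf R^n$, whose first $N$ coordinates are distributed as samples from the two series, with the following property. Under $P$, the variable $\mathcal L=\log(dP/dP^0)$ has mean $(1+o(1))\mathcal K$ and variance $O(\mathcal K)$, where*

$$\mathcal K=\frac{\eta N\tau^2M\int\Theta^2}{16\pi^2f^0(w)^2}.$$

PROOF. (a) Give a Fourier series with coefficients $u_k$ the norm $\sum(1+|k|)^\gamma|u_k|$. This norm is submultiplicative. The analytic function $1/f^0$ has finite norm, and $g$ has norm $O(\tau M^{1+\gamma})$. By the binomial series, $\sqrt{1+g/f^0}\to1$ in norm.

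Multiply the transfer function of the base by this real, even function. The result is a real filter whose output has spectral density $f^0+g$. For a filter of standard normal innovations, the sum in (A) is a fixed multiple of the norm of the transfer function. The base satisfies (A) strictly, so (a) follows.

(b) This is (13).

(c) Let $n=N+2\lceil LM\rceil$ and $\omega_j=2\pi j/n$ for $0\le j<n$. Take centered Gaussian laws whose covariance matrices are circulant, with eigenvalues $2\pi f(\omega_j)$ and $2\pi f^0(\omega_j)$ respectively. Both autocovariances vanish beyond lag $n-N$, so the first $N$ coordinates have the required laws.

The two matrices have a common real orthonormal eigenbasis. With $u_j=g(\omega_j)/f^0(\omega_j)$, we therefore have under $P$

$$\mathcal L=\tfrac12\sum_j\{u_jZ_j^2-\log(1+u_j)\},$$

where the $Z_j$ are i.i.d. standard normal. Since $\max|u_j|\to0$, the mean is $(\frac14+o(1))\sum u_j^2$, and the variance is $\frac12\sum u_j^2$. By Parseval's identity and (13),

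$$\sum_jg(\omega_j)^2=\frac n{2\pi^2}\sum_{k\ge1}\theta_k^2\sim\frac{\eta N\tau^2M\int\Theta^2}{4\pi^2}.$$

By (12), $g=O(\tau)$ outside any fixed neighborhood of $\pm w$ modulo $2\pi$. Those frequencies contribute only $O(N\tau^2)$ to the sum. Hence $\sum u_j^2\sim\sum g(\omega_j)^2/f^0(w)^2$, which gives (c). □

PROOF OF THEOREM 2.3 (i) Fix $d_0>1+\max(p,\gamma)$. It suffices to prove the claim for almost every $d$ in some neighborhood of $d_0$.

*Construction.* Put $\rho=1-\epsilon/4$. The function $\min(x^p,x^{-d_0})$ on $(0,\infty)$ has squared integral $V(d_0)/2$, and its integral against $x^p$ is $S(d_0)$. Choose $\Theta$ below this function and sufficiently close to it. On a small compact interval $\mathcal I$ around $d_0$, we then have

$$\rho S(d)<\int x^p\Theta<S(d),\qquad2\int\Theta^2<V(d),\qquad\sqrt\rho\,\Theta(x)\le x^{-d}\ \ (x>0). \tag{16}$$

For $d\in\mathcal I$, let $M$ and $\psi^0_N(d)$ be the quantities in (10) computed at the base. Take

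$$\tau=\rho C\sqrt{2/\eta}\,M^{-d}.$$

Lemma 4.3 applies along every sequence of values of $d$ in $\mathcal I$, so its conclusions hold uniformly on $\mathcal I$. Denote the perturbed law by $P_d$.

By (13) and (16), for $k_0\le n\le LM$,

$$\sum_{k>n}\theta_k^2\le C^2M^{1-2d}\Big\{\frac{\rho\,(n/M)^{1-2d}}{2d-1}+O(1/M)\Big\}.$$

The sum is zero for larger $n$. Since $\rho<1$ and $n/M\le L$, the perturbed series belongs to $\mathcal F(d,C)$ for large $N$. Lemma 4.3 and (16) also give, for large $N$,

$$(1-\epsilon/2)\psi^0_N(d)\le f_p(w)-f_p^0(w)\le\psi^0_N(d),\qquad\mathcal K\le\rho^2\ell. \tag{17}$$

The value of $\psi_N$ for the perturbed series is $(1+o(1))\psi_N^0(d)$. So, for large $N$, the event $|U_N-f_p(w)|\le(1-\epsilon)\psi_N$ is contained in

$$E_d=\big\{\tfrac\epsilon4\psi^0_N(d)\le|U_N-f^0_p(w)|\le2\psi^0_N(d)\big\}.$$

On $\mathcal I$, the quantity $\psi_N^0(d)$ lies between fixed multiples of $(\ell/N)^{\alpha(d)}$, where $\alpha(d)=(d-p-1)/(2d-1)$ has positive derivative. Consequently there is $c_1$ such that $E_d$ and $E_{d'}$ are disjoint whenever $|d-d'|\ge c_1/\log N$.

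*Counting.* If the claim fails at $d\in\mathcal I$, then for some integer $\nu$ the point $d$ belongs to

$$\mathcal Z_\nu=\{d\in\mathcal I:\ P_d(E_d)\ge1/\nu\text{ for all }N\ge \nu\}.$$

Suppose that some $\mathcal Z_\nu$ has positive outer measure. A maximal $(c_1/\log N)$-separated subset of $\mathcal Z_\nu$ then has at least $c_2\log N$ points, with $c_2>0$. The corresponding events are disjoint. So one of these points, $d=d(N)$, satisfies $P^0(E_d)\le e^{-\ell}/c_2$. For this point,

$$P_d(E_d)\le P_d(\mathcal L>\rho\ell)+e^{\rho\ell}P^0(E_d).$$

The second term tends to zero because $\rho<1$. The first does so by Lemma 4.3 (c), (17) and Chebyshev's inequality. This contradicts $d(N)\in\mathcal Z_\nu$. Hence every $\mathcal Z_\nu$ is null, which proves (i).

(ii) Fix any $\Theta$ as in Lemma 4.3. Take $M=\log N/(4L\log(1/\xi))$ and $\tau=c_3/\sqrt{NM}$. On the support of $\theta$ we have $\xi^k\ge N^{-1/4}$. So both the base and the perturbed series belong to $\mathcal E(\xi,C)$ for large $N$.

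For small $c_3$, the Kullback–Leibler divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. The two values of $f_p(w)$ differ by an amount of exact order $M^{p+1/2}/\sqrt N$. Under one of the two laws, any estimator errs by at least half this amount with probability at least $1/4$. □

PROOF OF THEOREM 2.4 By (11), when both estimates are nonzero,

$$\log\frac{\hat h_{opt}}{h_{opt}}=\frac25\log\Big|\frac{\check f_0(w)}{f(w)}\Big|-\frac25\log\Big|\frac{\check f_2(w)}{f_2(w)}\Big|. \tag{18}$$

On $\mathcal F^*(d,C)$, both $f(w)$ and $|f_2(w)|$ are bounded away from zero and infinity. The upper bound on $|f_2(w)|$ follows by applying (9) and the Cauchy–Schwarz inequality on dyadic blocks.

Apply Theorem 2.2 (i) with $p=0$. The first term of (18) is $O_P((\ell/N)^{(d-1)/(2d-1)})=o_P(\varphi_N)$. Apply it again with $p=2$. The second term is at most $(1+\epsilon/2)\varphi_N$ in absolute value, with probability tending to one. Exponentiating proves (i). Parts (ii) and (iii) follow from (18) and the corresponding parts of Theorem 2.2. □

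PROOF OF THEOREM 2.5 Use the perturbations from the proof of Theorem 2.3, with $p=2$ and a base having $|f_2^0(w)|>1/D$. For large $N$ they belong to the starred classes. By Lemma 4.3 (b), the change in $f(w)$ is of smaller order than the change in $f_2(w)$. Writing $h^0_{opt}$ for the optimal bandwidth of the base, we get

$$|\log(h_{opt}/h^0_{opt})|\sim\frac{2\,|f_2(w)-f_2^0(w)|}{5\,|f_2^0(w)|}. \tag{19}$$

Put $\varphi_N^0(d)=2\psi_N^0(d)/(5|f_2^0(w)|)$. By (17) and (19), for large $N$ the event $|H_N/h_{opt}-1|\le(1-\epsilon)\varphi_N$ is contained in

$$\big\{\tfrac\epsilon4\varphi^0_N(d)\le|\log(H_N/h^0_{opt})|\le2\varphi^0_N(d)\big\}.$$

These events have the same disjointness property as the $E_d$, so the counting argument proves (i). For (ii), use (19) in the two-point argument. □

PROOF OF THEOREMS 3.1 AND 3.2 We prove the analogs of Lemmas 4.2 and 4.3.

*Normal approximation.* Let $\Omega(y)=(2\pi)^{-1}\int\beta(s)e^{isy}ds$, with $\beta$ as in Lemma 4.2. Then $\tilde f_p(x;M)$ is the average of the i.i.d. variables $M^{p+1}\Omega(M(x-X_t))$. Parseval's identity, the Hausdorff–Young inequality and the bounded variation of $\beta$ give, respectively,

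$$\int\Omega^2=V(d_M)/(2\pi),\qquad\int|\Omega|^3\le c,\qquad|\Omega(y)|\le c/|y|.$$

In particular, $\int|y|^\gamma\Omega^2(y)dy\le c$. By (A$'$), $f$ is bounded and Hölder continuous of order $\gamma$, with uniform constants.

Each summand therefore has mean $O(M^p)$, third absolute moment $O(M^{3p+2})$, and second moment

$$M^{2p+1}\{f(x)V(d_M)/(2\pi)+O(M^{-\gamma})\}.$$

The Berry–Esseen theorem gives the conclusion of Lemma 4.2, with bound $c(M^{-\gamma}+\sqrt{M/N})$.

*Perturbation.* Let

$$g(y)=\frac\tau{2\pi}\int\Theta(|s|/M)e^{is(y-x)}ds=\tau M\,\Gamma(M(y-x)).$$

Here $\Gamma$ is a real Schwartz function with $\int\Gamma=0$ and $\int\Gamma^2=\pi^{-1}\int\Theta^2$. The lower bound on the base gives $\sup|g/f^0|=O(\tau M)\to0$. Thus $f^0+g$ is a density. Its characteristic function differs from that of the base by $\tau\Theta(|s|/M)e^{-isx}$. Parts (a) and (b) of Lemma 4.3 follow, with (A$'$) and $\eta=2$.

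The log-likelihood ratio of the sample has mean $(\frac12+o(1))N\int g^2/f^0$ and variance $O(N\int g^2/f^0)$. By dominated convergence,

$$\frac N2\int\frac{g^2}{f^0}\sim\frac{N\tau^2M\int\Theta^2}{2\pi f^0(x)}.$$

This is $\mathcal K$ with $\eta=2$ and with $f^0(w)^2$ replaced by $f^0(x)/(4\pi)$, which proves part (c).

*Conclusion.* Since $|R(-s)|=|R(s)|$, the bias satisfies

$$|b_M|\le\pi^{-1}\int_M^\infty(1-\lambda_M(s))s^p|R(s)|\,ds.$$

So (15) holds with $\eta=2$, by the same argument with integrals in place of sums. The proofs of Theorems 2.1, 2.2 (i)–(ii) and 2.3 now apply with these substitutions.

In (18), the coefficient of the first term becomes $1/5$, while that of the second remains $2/5$. The first term is negligible as before, and (19) is unchanged. This proves Theorem 3.2. □
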